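# Stochastic Variance-Reduced Self-Play: Solving Extensive-Form Games in Time $\widetilde O(N+\sqrt{ND}/\epsilon)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that computes an $\epsilon$-Nash equilibrium of any two-player zero-sum extensive-form game with perfect recall in expected time $\widetilde O(N+\sqrt{ND}/\epsilon)$. Here $N$ is the size of the game tree and $D\le N+1$ is the number of action sequences. The bound does not depend on the depth of the game. Earlier general bounds with a $1/\epsilon$ rate can be quadratic in $N$, and earlier bounds that are nearly linear in $N$ scale as $1/\epsilon^2$. Our starting point is the estimator of Stochastic Variance-Reduced Policy Gradient (SVRPG), which corrects a snapshot gradient with importance-weighted trajectories of the current policy. To use it in games we need I) a regularizer of logarithmic range that still controls the variance; II) bounded importance weights while both players move; and III) updates that take polylogarithmic time.

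## 1 Introduction

Many decision problems involve an opponent, several rounds of interaction, and private information. Extensive-Form Games (EFGs) are the standard model for them. With two players, opposite interests and perfect recall, a Nash equilibrium is a saddle point of a bilinear function (von Stengel, 1996). Games of practical interest are too large for general linear programming, so they are solved approximately by iterative methods. These fall into two families.

*First-order methods* traverse all $N$ nodes of the game at each iteration. They can converge at a $1/\epsilon$ rate, but the number of traversals also grows with the size of the game. A series of works has reduced this growth (Hoda et al., 2010; Kroer et al., 2020; Farina et al., 2021; Fan et al., 2024). With the best of their regularizers, the time bound is $\widetilde O(N\rho/\epsilon)$. Here $\rho=\sqrt{\ln|\mathcal V_1|\ln|\mathcal V_2|}$, and $\mathcal V_k$ is the set of reduced pure strategies of player $k$. The factor $\rho$ can be of order $N$, and Fan et al. (2024) prove that their regularizer is optimal for online learning up to logarithms.

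*Sampling methods* simulate one trajectory per iteration. They avoid $\rho$ but converge more slowly. Up to logarithms and factors of the depth they use $D/\epsilon^2$ trajectories, where $D$ is the number of action sequences, and this cannot be improved with trajectories alone (Bai et al., 2022; Fiegel et al., 2023).

To our knowledge, it has been open whether general EFGs can be solved in nearly linear time at a $1/\epsilon$ rate. We show that they can, with the stronger bound
$$\widetilde O\big(N+\sqrt{ND}/\epsilon\big).$$
This extends the bound of Carmon et al. (2019) from matrix games to all game trees. Its second term improves on $N\rho/\epsilon$ by the factor $\rho\sqrt{N/D}$, and it never exceeds $N+D/\epsilon^2$. For example, if $D$ and $\rho$ are of order $N$ and $\epsilon=N^{-1/2}$, the two families give $N^{5/2}$ and $N^2$, while we obtain $N^{3/2}$.

The main tool comes from reinforcement learning. SVRPG (Papini et al., 2018) adapts variance reduction to samples whose distribution changes with the iterate, by importance-weighting the correction to a snapshot gradient. In reinforcement learning, this dependence is imposed by the problem. A game solver could sample however it likes, but we find that it should follow the current policies. Doing so makes the variance depend only on the row sums of a fixed matrix, which we can balance in advance.

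Section 2 reviews EFGs and SVRPG. Section 3 presents the algorithm, Stochastic Variance-Reduced Self-Play (SVRSP), and Section 4 states its guarantees. Section 5 discusses its implementation and special cases, and Section 6 covers related work. All proofs are in the appendices.

## 2 Preliminaries

We count arithmetic operations, comparisons, evaluations of $\exp$ and $\log$, and uniform draws from $[0,1]$ at unit cost. The notation $\widetilde O$ hides a fixed power of $\log(N/\epsilon)$. The product $\circ$, absolute values and inequalities are entrywise, and $\mathbf e_i$ is a standard basis vector.

### 2.1 Extensive-Form Games

A game is an explicitly given rooted tree with $N$ nodes. Each internal node belongs to chance, to player 1 or to player 2. At a leaf $\ell$, player 2 pays $R(\ell)\in[-1,1]$ to player 1. The nodes of each player are partitioned into information sets.

A *sequence* of a player is either the empty sequence $\varnothing$ or a pair $(I,a)$, where $I$ is one of her information sets and $a$ is an action at $I$. Let $\Sigma_k$ be the set of sequences of player $k$, let $\Sigma=\Sigma_1\sqcup\Sigma_2$, and let $D=|\Sigma|$. Then $2\le D\le N+1$. For a node $v$, let $s_k(v)$ be the last sequence of player $k$ on the path to $v$. Perfect recall means that $s_k(v)$ has a common value $s_k(I)$ on each information set $I$ of player $k$.

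We assume that every node has at most two children. To arrange this, replace each larger choice by a binary tree of choices, using the same tree throughout an information set. This preserves perfect recall and at most doubles $N$ and $D$. Strategies of the new game map onto those of the old game with the same payoffs.

A strategy of player 1 is described by its *realization plan*, a vector $x\ge0$ with $x_\varnothing=1$ and $\sum_a x_{(I,a)}=x_{s_1(I)}$. Plans form a polytope $\mathcal X$. The plans $y\in\mathcal Y$ of player 2 are defined likewise. If $\chi(v)$ is the product of the chance probabilities on the path to $v$, then
$$\Pr\nolimits_{x,y}[\text{play reaches }v]=\chi(v)\,x_{s_1(v)}\,y_{s_2(v)}.\tag{1}$$
For $i\in\Sigma_1$ and $j\in\Sigma_2$, let $P_{ij}$ and $A_{ij}$ be the sums of $\chi(\ell)$ and of $\chi(\ell)R(\ell)$, respectively, over leaves with $s_1(\ell)=i$ and $s_2(\ell)=j$. The expected payoff is $x^\top Ay$, and
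$$|A|\le P,\qquad x^\top Py=1\quad\text{for all }x\in\mathcal X,\ y\in\mathcal Y.\tag{2}$$
A profile $(x,y)$ is an *$\epsilon$-Nash equilibrium* if
$$\operatorname{gap}(x,y):=\max_{x'\in\mathcal X}x'^\top Ay-\min_{y'\in\mathcal Y}x^\top Ay'\le\epsilon .$$
The gap can be computed in time $O(N)$ by backward induction.

Each player also has a *decision tree*, whose leaves are her sequences. For each sequence $i$, create an *observation node*. Its children are the leaf $i$ and the information sets $I$ with $s_k(I)=i$. Each information set $I$ is a *choice node*, whose children are the observation nodes of the sequences $(I,a)$. Finally, split observation nodes into binary ones and contract nodes with a single child.

We write $v',v''$ for the children of a node $v$ of a decision tree. A *policy* $\pi$ assigns a distribution over the children to each choice node. Let $x(v)$ be the product of these probabilities on the path to $v$. As $\pi$ varies, the leaf values $(x(i))_i$ range over all realization plans.

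### 2.2 Stochastic Variance-Reduced Policy Gradient

SVRG (Johnson & Zhang, 2013) works in epochs. Each epoch computes an accurate gradient at a snapshot $\tilde\theta$, and then estimates only the change of the gradient since that snapshot. In SVRPG, the sample is a trajectory $\ell$ drawn from the current policy $\theta$. If $g$ is a single-trajectory gradient estimator and $\tilde g$ is the snapshot gradient, the update direction is
$$\tilde g+g(\ell\mid\theta)-\frac{\Pr[\ell\mid\tilde\theta]}{\Pr[\ell\mid\theta]}\,g(\ell\mid\tilde\theta).\tag{3}$$
The likelihood ratio makes the correction unbiased. Since both terms use the same trajectory, the correction vanishes at $\theta=\tilde\theta$. Papini et al. (2018) analyse (3) under the assumption that the ratios have bounded variance.

## 3 SVRPG in Extensive-Form Games

In a game, one traversal gives an exact snapshot gradient. Three obstacles remain.

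- **Geometry.** The regularizers used with full gradients have range of order $\ln|\mathcal V_k|$. We need logarithmic range.
- **Importance weights.** Likelihood ratios are products along a path and can be very large. We cannot assume a bound on their variance.
- **Cost of a step.** The snapshot gradient and the gradient of the regularizer are dense. Even a sparse update changes the policy along a path that may have length of order $D$.

### Geometry

Consider the walk down a decision tree that picks each child in proportion to the number of leaves below it. It ends at a uniformly random leaf. Its probabilities at choice nodes define the *balanced policy* $\pi^0$, with plans $x^0$ and $y^0$. Let $w^{\rm bal}_i$ be the product of its probabilities at the observation nodes above leaf $i$. We mix these weights with those induced by a balanced opponent:
$$w_i=\tfrac12\big(w_i^{\rm bal}+(Py^0)_i\big)\ \ (i\in\Sigma_1),\qquad w_j=\tfrac12\big(w_j^{\rm bal}+(P^\top x^0)_j\big)\ \ (j\in\Sigma_2).\tag{4}$$

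We represent a profile by $z=w\circ(x,y)\in\mathbb R^\Sigma$. Let $\mathcal Z$ be the resulting polytope and let $z^0=w\circ(x^0,y^0)$. Define a skew-symmetric matrix $G$ and a symmetric matrix $M$ by
$$G_{ij}=-G_{ji}=\frac{A_{ij}}{w_iw_j},\qquad M_{ij}=M_{ji}=\frac{P_{ij}}{w_iw_j}\qquad(i\in\Sigma_1,\ j\in\Sigma_2),$$
with all other entries zero. The vector $Gz$ consists of the payoff gradients of both players. We have $|G|\le M$ and $\operatorname{gap}(z)=\max_{u\in\mathcal Z}\langle Gz,u\rangle$.

**Lemma 3.1 (Scaling).** *For all $z,z'\in\mathcal Z$ and $i\in\Sigma$:*

1. *Each player's block of $z$ is a probability vector, and $z^0_i\ge 1/(2D)$.*
2. *$z^\top Mz'=2$ and $\sum_jM_{ij}\le4D$.*
3. *The weights $w$ extend to a function $W$ on the nodes of the decision trees, with values in $[1/(2D),1]$ and equal to $1$ at the roots. It satisfies $W(v)=W(v')=W(v'')$ at choice nodes and $W(v)=W(v')+W(v'')$ at observation nodes.*

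The *temperature* $\tau(v)$ is $W(v)$ rounded up to a power of two. For a parameter $\theta\in\mathbb R^\Sigma$, define values from the leaves upward:
$$U(v)=\begin{cases}w_v\theta_v&\text{at a leaf},\\ U(v')+U(v'')&\text{at an observation node},\\ \tau(v)\log\sum_{u\in\{v',v''\}}\pi^0(u|v)\,e^{U(u)/\tau(v)}&\text{at a choice node}.\end{cases}\tag{5}$$
The corresponding policies are
$$\pi_\theta(u|v)=\pi^0(u|v)\,e^{(U(u)-U(v))/\tau(v)}.\tag{6}$$
We write $z(\theta)\in\mathcal Z$ for this profile. It has positive entries, and $z(0)=z^0$.

Fix $\alpha\in(0,1]$. The outer loop of the algorithm is a proximal point method. Given a centre $\phi\in\mathbb R^\Sigma$, it seeks the profile $z^*$ with
$$z^*=z(\phi+Gz^*/\alpha).\tag{7}$$
This profile exists and is unique (Lemma A.2).

### Importance weights

Let $\tilde z$ be the snapshot and $z$ the current profile. We play one trajectory of the game under the mixture
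$$\bar z=\tfrac13(z+\tilde z+z^0)\in\mathcal Z .$$
If it ends at $\ell$, with $i=s_1(\ell)$ and $j=s_2(\ell)$, we set
$$c=R(\ell)\left[\Big(\frac{z_j}{\bar z_j}-\frac{\tilde z_j}{\bar z_j}\Big)\frac{\mathbf e_i}{\bar z_i}-\Big(\frac{z_i}{\bar z_i}-\frac{\tilde z_i}{\bar z_i}\Big)\frac{\mathbf e_j}{\bar z_j}\right].\tag{8}$$
Then $G\tilde z+c$ is the two-player counterpart of (3). Each player weights the same trajectory once for the current opponent and once for the snapshot opponent. All four weights in parentheses are at most $3$.

### Sparse steps

We store the parameter as $\theta=\phi+(G\tilde z+h)/\alpha$, where $h$ is a running estimate of $G(z-\tilde z)$. The natural update is $h\leftarrow h+\beta(c-h)$ for a step size $\beta$. Its last term is dense, so we sample that term as well. Define
$$a=\mathbf 1+M\tilde z,\qquad m=a+|h|,\qquad\Lambda=\langle\bar z,m\rangle .$$
Independently of the trajectory, draw $i\in\Sigma$ with probability $\bar z_im_i/\Lambda$ and set
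$$d=\frac{\Lambda h_i}{\bar z_im_i}\,\mathbf e_i.\tag{9}$$
The update $h\leftarrow h+\beta(c-d)$ changes at most three coordinates.

> **Algorithm 1: Epoch$(\phi,\tilde\theta)$**
>
> 1. Set $\tilde z=z(\tilde\theta)$ and $h_0=0$. Compute $G\tilde z$ and $M\tilde z$ exactly.
> 2. For $t=0,\dots,T-1$:
>    - Let $\theta_t=\phi+(G\tilde z+h_t)/\alpha$ and $z_t=z(\theta_t)$.
>    - Define $\bar z_t$ and $\Lambda_t$ from $z_t$ and $h_t$. If $\Lambda_t>25$, **abort** and return $\tilde\theta$.
>    - Draw $c_t$ and $d_t$ as in (8) and (9).
>    - Set $h_{t+1}=h_t+\beta(c_t-d_t)$.
> 3. Return $\theta_T=\phi+(G\tilde z+h_T)/\alpha$.

> **Algorithm 2: SVRSP**
>
> 1. Set $\phi_0=0$.
> 2. For $k=0,\dots,K-1$:
>    - Set $\tilde\theta=0$, then repeat $S$ times: $\tilde\theta\leftarrow\text{Epoch}(\phi_k,\tilde\theta)$.
>    - Set $\hat z_k=z(\tilde\theta)$ and $\phi_{k+1}=\phi_k+G\hat z_k/\alpha$.
> 3. Return the profile $z_{\rm out}=\frac1K\sum_k\hat z_k$.

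To state the properties of the estimators, let
$$\mathcal H(z,z')=\sum_i\big(\sqrt{z_i}-\sqrt{z_i'}\big)^2,\qquad Q(h)=\sum_i\frac{h_i^2}{a_i+|h_i|}.$$

**Lemma 3.2 (Estimators).** *For all $z,\tilde z\in\mathcal Z$,*
$$\mathbb E\,c=G(z-\tilde z),\qquad \mathbb E|c|\le M(z+\tilde z),\qquad\|c\|_\infty\le18D,\qquad \mathbb E\sum_i\bar z_ic_i^2\le24D\,\mathcal H(z,\tilde z).$$
*If $\Lambda\le25$, then also*
$$\mathbb E\,d=h,\qquad\mathbb E|d|=|h|,\qquad|d_i|\le150D\min\{1,|h_i|\},\qquad\mathbb E\sum_i\bar z_id_i^2\le25\,Q(h).$$

The second-moment bound for $c$ is the central estimate. A player's own probability $\bar z_i$ cancels from it because she follows $\bar z$ during sampling. What remains is a row sum of $M$, which Lemma 3.1 bounds by $4D$ for every game.

## 4 Convergence Guarantees of SVRSP

Throughout, the step size and the epoch length are
$$L=\log\frac{512D^2}{\alpha^2},\qquad\kappa=\frac{10^{-6}}{L},\qquad\beta=\frac{\kappa\alpha^2}{D},\qquad T=\Big\lceil\frac{2L}\beta\Big\rceil.\tag{10}$$
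We have not optimized the constants. The first result says that an epoch halves the expected error of the snapshot.

**Theorem 4.1 (Contraction).** *Fix $\phi$ and $\tilde\theta$, let $z^*$ solve (7), and let $\theta^+$ be the output of Algorithm 1. Then*
$$\mathbb E\,\mathcal H\big(z(\theta^+),z^*\big)\le\tfrac12\,\mathcal H\big(z(\tilde\theta),z^*\big).$$

**Theorem 4.2 (Convergence).** *The output of Algorithm 2 satisfies*
$$\mathbb E\operatorname{gap}(z_{\rm out})\le\frac{4\alpha\log(2D)}K+\frac{144D^2}{\alpha}\,2^{-S/2}.$$

The first term is the error of the exact proximal point method, and it depends on the game only through $\log D$. The second comes from solving (7) inexactly. A logarithmic number of epochs makes it negligible.

**Theorem 4.3 (Running time).** *Given a two-player zero-sum extensive-form game with perfect recall, $N$ nodes, $D$ sequences and payoffs in $[-1,1]$, and given $\epsilon\in(0,1)$, one can compute an $\epsilon$-Nash equilibrium in expected time*
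$$\widetilde O\big(N+\sqrt{ND}/\epsilon\big).$$
*The output is always correct. In particular, expected time $\widetilde O(N/\epsilon)$ suffices for every such game.*

## 5 Remarks on SVRSP

### 5.1 Independence of the Depth

After a sparse update, recomputing (5) along the affected paths takes time proportional to the depth. Rounding the temperatures avoids this cost. The temperature changes only $O(\log D)$ times along any path. Where it is constant, (5) is affine in $e^{U/\tau}$, and affine maps can be composed in a balanced search tree. The last node of a trajectory can also be sampled without walking down to it. Appendix C uses these facts to implement each step in time $O(\log^3N)$.

### 5.2 Meta-Parameter Selection

An epoch costs $\widetilde O(N)$ for the snapshot and $\widetilde O(D/\alpha^2)$ for the sampled steps. The two are balanced when $\alpha$ is of order $\sqrt{D/N}$. The algorithm then makes $\widetilde O(1+\sqrt{D/N}/\epsilon)$ traversals of the game. All parameters depend only on $N$, $D$ and $\epsilon$.

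### 5.3 Special Cases

An $r\times n$ matrix game has $N=O(rn)$ and $D=O(r+n)$. Theorem 4.3 gives $\widetilde O(rn+\sqrt{rn(r+n)}/\epsilon)$, which is the bound of Carmon et al. (2019) for dense matrices.

Next, consider the box-simplex problem $\min_{\xi\in[-1,1]^n}\max_{i\le r}(C\xi-b)_i$. Assume that the rows of $C$ have $\ell_1$ norm at most $1$, that $C$ has no zero row or column, and that $\|b\|_\infty\le1$. Player 1 picks a row $i$. Chance then picks column $j$ with probability $|C_{ij}|/2$, stops with payoff $-b_i$ with probability $1/2$, and otherwise stops with payoff $0$. Player 2 sees only $j$, picks $s\in\{-1,1\}$, and pays $s\operatorname{sign}(C_{ij})$. The expected payoff for row $i$ is $(C\xi-b)_i/2$, where $\xi_j$ is the mean of $s$ given $j$. So the problem is solved to accuracy $\epsilon$ in time $\widetilde O(\operatorname{nnz}(C)+\sqrt{\operatorname{nnz}(C)(r+n)}/\epsilon)$.

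## 6 Related Work

The closest works are those of Carmon et al. (2019; 2020) on bilinear problems over simplices and Euclidean balls. We follow them in placing a variance-reduced solver inside a proximal outer loop (Nemirovski, 2004), and in using $\alpha$ to balance exact and sampled gradients. Their "sampling from the sum" also mixes the iterate with the snapshot. They handle dense updates on a simplex with a data structure based on Taylor expansions, whereas we sample the dense term. Sampling a dense term to keep SVRG sparse appears in Mania et al. (2017) for Euclidean minimization. Palaniappan & Bach (2016) proved linear convergence of SVRG for strongly monotone saddle-point problems.

For box-simplex problems, the large range of regularizers on the box was overcome by Sherman (2017) through area convexity, and by Sidford & Tian (2018) through coordinate methods. The second work shows that randomization can avoid this kind of obstacle. Our result does so for arbitrary decision trees on both sides.

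In EFGs, counterfactual regret minimization (Zinkevich et al., 2007) and its sampled form (Lanctot et al., 2009) have $1/\epsilon^2$ guarantees. Schmid et al. (2019) add baselines, which reduce variance but do not improve the proved rate. Chakrabarti et al. (2023) give a cyclic block-coordinate method with a $1/\epsilon$ rate, which still passes over the whole game at each iteration. Recent results concern optimal online regret (Soleymani et al., 2026) and learning from trajectories when the tree is unknown (Dorn et al., 2027). General linear programming (Cohen et al., 2019) depends only logarithmically on $1/\epsilon$, but its bound is at least quadratic in $D$. It remains preferable at very high accuracy.

Balanced policies are due to Farina et al. (2020) and Bai et al. (2022). Regularizing by the entropy of a trajectory under balanced transitions is due to Fiegel et al. (2023). We add the second term in (4), which gives the row-sum bound, and the rounding of temperatures. Bounding importance weights through a mixture is defensive importance sampling (Hesterberg, 1995), which Paczolay et al. (2026) apply to variance-reduced policy gradient. Our data structure uses heavy paths (Sleator & Tarjan, 1983) in the manner of dynamic expression trees (Cohen & Tamassia, 1995).

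## 7 Conclusion

Importance-weighted corrections to a snapshot gradient solve zero-sum extensive-form games in nearly linear time at a $1/\epsilon$ rate. The bound depends only on the numbers of nodes and sequences, and requires no structure beyond perfect recall. The analysis assumes exact arithmetic, the constants are large, and we have not tested the method experimentally. We also do not prove a matching lower bound. Natural next steps are a finite-precision analysis and an extension to coarse correlated equilibria, where the skew-symmetry of $G$ is lost.

## A Policy Parametrization

**Proof of Lemma 3.1.** We argue for player 1. Player 2 is symmetric.

*Part 1.* For a plan $x$, the vector $w^{\rm bal}\circ x$ is the law of the last node of a walk down the decision tree. The walk uses the policy of $x$ at choice nodes and the balanced probabilities at observation nodes. Hence $\langle w^{\rm bal},x\rangle=1$. By (2), also $\langle Py^0,x\rangle=1$. Therefore
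$$\textstyle\sum_{i\in\Sigma_1}w_ix_i=1\quad\text{for all }x\in\mathcal X.\tag{11}$$
The balanced walk ends at a uniform leaf, so $z_i^0\ge\frac12w_i^{\rm bal}x_i^0=1/(2|\Sigma_1|)\ge 1/(2D)$.

*Part 2.* If $z$ and $z'$ represent $(x,y)$ and $(x',y')$, then $z^\top Mz'=x^\top Py'+x'^\top Py=2$. By (4), $(Mz^0)_i=(Py^0)_i/w_i\le2$. By Part 1, $\sum_jM_{ij}\le2D(Mz^0)_i\le4D$.

*Part 3.* For a node $v$, sum $w_i$ times the product of the policy probabilities from $v$ to $i$, over all leaves $i$ below $v$. We show from the leaves upward that this sum does not depend on the policy, and we call it $W(v)$.

At an observation node, the sum is $W(v')+W(v'')$. At a choice node, take two pure policies that reach $v$ and differ only at $v$. Their sums in (11) differ by $W(v')-W(v'')$. So $W(v')=W(v'')$, and every policy gives this common value at $v$. By (11), $W$ equals $1$ at the root. Finally, $W$ does not increase along downward paths, and $w_i\ge z_i^0\ge1/(2D)$. ∎

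Let $u,z\in\mathcal Z$ with $z>0$. Write $\pi_u,\pi_z$ for their policies and $x_u(v)$ for the path products of $\pi_u$. Define
$$\mathcal B(u\|z)=\sum_{\text{choice nodes }v}\tau(v)\,x_u(v)\,\mathrm{KL}\big(\pi_u(\cdot|v)\,\|\,\pi_z(\cdot|v)\big),$$
where the sum runs over both decision trees. Write $\mathrm{KL}(u\|z)=\sum_iu_i\log(u_i/z_i)$.

Each block of $u$ is the law of the last node of a walk that uses $\pi_u$ at choice nodes and the probabilities $W(v')/W(v)$, $W(v'')/W(v)$ at observation nodes. This walk visits $v$ with probability $W(v)x_u(v)$. By the chain rule, replacing $\tau$ by $W$ in $\mathcal B$ gives exactly $\mathrm{KL}(u\|z)$. Since $W\le\tau\le2W$,
$$\mathcal H(u,z)\le\mathrm{KL}(u\|z)\le\mathcal B(u\|z)\le2\,\mathrm{KL}(u\|z),\qquad\mathcal B(u\|z^0)\le4\log(2D).\tag{12}$$
The first inequality is the standard comparison of Hellinger distance and relative entropy, applied to each block. The last uses Lemma 3.1.

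Let $\Psi(\theta)$ be the sum of the values (5) at the two roots. Note that $\Psi(0)=0$.

**Lemma A.1.** *Let $z=z(\theta)$, $z'=z(\theta+\xi)$ and $u\in\mathcal Z$. Then:*

- *(a) $\mathcal B(u\|z)=\Psi(\theta)-\langle\theta,u\rangle+\mathcal B(u\|z^0)$.*
- *(b) $\Psi(\theta+\xi)-\Psi(\theta)=\langle\xi,z'\rangle-\mathcal B(z'\|z)=\langle\xi,z\rangle+\mathcal B(z\|z')$. In particular, $\langle\xi,z'-z\rangle=\mathcal B(z\|z')+\mathcal B(z'\|z)$.*
- *(c) $\mathcal B(u\|z')=\mathcal B(u\|z)+\langle\xi,z-u\rangle+\mathcal B(z\|z')$.*
- *(d) $\mathcal B(z\|z')\le\|\xi\|_\infty^2$. If $\|\xi\|_\infty\le1$, then also $\mathcal B(z\|z')\le\sum_iz_i\xi_i^2$.*
- *(e) $\|z'-z\|_1\le2\|\xi\|_\infty$.*

**Proof.** Telescoping over the decision trees gives
$$\langle\theta,u\rangle-\Psi(\theta)=\sum_{v\text{ internal}}\big[x_u(v')U(v')+x_u(v'')U(v'')-x_u(v)U(v)\big].$$
Observation nodes contribute zero. By (6), a choice node $v$ contributes
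$$\tau(v)\,x_u(v)\sum_{r\in\{v',v''\}}\pi_u(r|v)\log\frac{\pi_\theta(r|v)}{\pi^0(r|v)}.$$
These terms sum to $\mathcal B(u\|z^0)-\mathcal B(u\|z)$, which proves (a).

Subtracting (a) at $\theta$ from (a) at $\theta+\xi$ gives
$$\mathcal B(u\|z')-\mathcal B(u\|z)=\Psi(\theta+\xi)-\Psi(\theta)-\langle\xi,u\rangle.$$
The choices $u=z'$ and $u=z$ give (b), and substituting (b) back gives (c). These identities also hold for each player separately.

For (d), let $p,p'$ be one player's blocks of $z,z'$, and restrict $\xi$ to that block. By (b), (12) and the Gibbs variational inequality,
$$\mathcal B(p\|p')\le\langle\xi,p'\rangle-\mathrm{KL}(p'\|p)-\langle\xi,p\rangle\le\log\sum_ip_ie^{\xi_i}-\langle\xi,p\rangle .$$
Hoeffding's lemma bounds the right side by $\|\xi\|_\infty^2/2$. If $\|\xi\|_\infty\le1$, the inequalities $e^s\le1+s+s^2$ and $\log(1+s)\le s$ bound it by $\sum_ip_i\xi_i^2$. Summing over the players proves (d).

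For (e), Pinsker's inequality and (b) give $\|p'-p\|_1^2\le\langle\xi,p'-p\rangle\le\|\xi\|_\infty\|p'-p\|_1$ for each player. ∎

**Lemma A.2.** *Equation (7) has exactly one solution in $\mathcal Z$.*

**Proof.** The map $z\mapsto z(\phi+Gz/\alpha)$ is continuous from $\mathcal Z$ to itself, so Brouwer's theorem gives a solution. If $z$ and $z'$ are solutions, Lemma A.1(b) and skew-symmetry give
$$\mathcal B(z\|z')+\mathcal B(z'\|z)=\langle G(z'-z),z'-z\rangle/\alpha=0 .$$
By (12), $z=z'$. ∎

## B Proofs

### Definitions

Fix one call of Algorithm 1. Let $z^*$ solve (7), and put
$$\theta^*=\phi+Gz^*/\alpha,\qquad\mathcal E=\mathcal H(\tilde z,z^*),\qquad\mathcal H_t=\mathcal H(z_t,\tilde z).$$
We use the potential
$$\Phi_t=\Delta_t+600\kappa\,q_t,\qquad\text{where}\quad\Delta_t=\mathcal B(z^*\|z_t),\quad q_t=Q(h_t)/D .$$
Let $\mathbb E_t$ denote expectation conditional on all draws before step $t$. Let $\mathcal A_t$ be the event that none of the steps $0,\dots,t-1$ aborts. Thus $h_t$ is defined on $\mathcal A_t$, and $\mathcal A_{t+1}$ is determined by the draws before step $t$.

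### Basic Lemmas

**Proof of Lemma 3.2.** Let $\delta=z-\tilde z$. By Lemma 3.1 and the definition of $\bar z$, for every index $i$,
$$\bar z_i\ge\frac1{6D},\qquad|\delta_i|\le z_i+\tilde z_i\le3\bar z_i.\tag{13}$$
This gives $\|c\|_\infty\le18D$.

By (1), a leaf $\ell$ with sequences $(i,j)$ is drawn with probability $\chi(\ell)\bar z_i\bar z_j/(w_iw_j)$. Multiplying by (8) and summing over leaves gives $\mathbb E\,c=G\delta$. The pair $(i,j)$ has total probability $M_{ij}\bar z_i\bar z_j$, and $|R|\le1$. Hence, for an index $i$ of either player,
$$\mathbb E|c_i|\le\sum_jM_{ij}|\delta_j|,\qquad\mathbb E[\bar z_ic_i^2]\le\sum_jM_{ij}\bar z_i\bar z_j\cdot\frac{\bar z_i\delta_j^2}{\bar z_i^2\bar z_j^2}=\sum_jM_{ij}\frac{\delta_j^2}{\bar z_j}.$$
The first bound gives $\mathbb E|c|\le M(z+\tilde z)$. For the second, note that
$$\delta_j^2\le2(z_j+\tilde z_j)\big(\sqrt{z_j}-\sqrt{\tilde z_j}\big)^2\le6\bar z_j\big(\sqrt{z_j}-\sqrt{\tilde z_j}\big)^2 .$$
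Summing over $i$ and using $\sum_iM_{ij}\le4D$ gives $24D\,\mathcal H(z,\tilde z)$.

The identities $\mathbb E\,d=h$, $\mathbb E|d|=|h|$ and $\mathbb E\sum_i\bar z_id_i^2=\Lambda Q(h)$ follow directly from (9). The bound on $|d_i|$ follows from $\Lambda/\bar z_i\le150D$ and $m_i\ge\max\{1,|h_i|\}$. ∎

**Lemma B.1.** *For $z,z'\in\mathcal Z$, we have $\mathcal H(z,z')\le4$ and*
$$\|z-z'\|_1\le3\sqrt{\mathcal H(z,z')},\qquad\|Gz\|_\infty\le4D,\qquad\|G(z-z')\|_\infty\le8D\sqrt{\mathcal H(z,z')}.$$

**Proof.** The entries of $z$ and $z'$ lie in $[0,1]$, and each vector sums to $2$. So $\mathcal H\le\sum_i(z_i+z_i')=4$. Write $|z_i-z'_i|=|\sqrt{z_i}-\sqrt{z_i'}|\,(\sqrt{z_i}+\sqrt{z_i'})$. This gives $\|z-z'\|_\infty\le2\sqrt{\mathcal H}$ and, by Cauchy–Schwarz, $\|z-z'\|_1\le\sqrt{8\mathcal H}$. The bounds involving $G$ follow because its rows have $\ell_1$ norm at most $4D$. ∎

**Lemma B.2.** *The function $Q$ is convex, and $Q(h+\xi)\le Q(h)+\langle\nabla Q(h),\xi\rangle+\|\xi\|_2^2$ for all $h,\xi$. Moreover, for every $z\in\mathcal Z$,*
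$$Q\big(G(z-\tilde z)\big)\le16D\,\mathcal H(z,\tilde z).$$

**Proof.** The function $s\mapsto s^2/(a_i+|s|)$ is increasing in $|s|$ and has second derivative $2a_i^2/(a_i+|s|)^3$. This lies in $(0,2]$ because $a_i\ge1$, which proves the first two claims.

Let $\delta=z-\tilde z$. Zero rows of $M$ contribute nothing to $Q(G\delta)$. For the other rows, use $|G\delta|\le M|\delta|$, then $a\ge M\tilde z$, and then Cauchy–Schwarz:
$$\frac{(G\delta)_i^2}{a_i+|(G\delta)_i|}\le\frac{\big(\sum_jM_{ij}|\delta_j|\big)^2}{\sum_jM_{ij}(\tilde z_j+|\delta_j|)}\le\sum_jM_{ij}\frac{\delta_j^2}{\tilde z_j+|\delta_j|}.$$
Since $\tilde z_j+|\delta_j|\ge\max\{z_j,\tilde z_j\}$, the last fraction is at most $4(\sqrt{z_j}-\sqrt{\tilde z_j})^2$. Sum over $i$ and apply Lemma 3.1. ∎

### Ancillary Lemmas

**Lemma B.3 (One step).** *On $\mathcal A_{t+1}$,*
$$\mathbb E_t\Phi_{t+1}\le(1-\beta/2)\,\Phi_t+\beta\,\mathcal E/50 .$$

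**Proof.** Put $\nu_t=24\mathcal H_t+25q_t$. By Lemma 3.2,
$$\mathbb E_t\sum_i\bar z_{t,i}\,(c_{t,i}^2+d_{t,i}^2)\le D\nu_t.\tag{14}$$

We first bound $\Delta_{t+1}$. Let $\xi=\theta_{t+1}-\theta_t=(\beta/\alpha)(c_t-d_t)$. Lemma 3.2 and (10) give $\|\xi\|_\infty\le168\kappa\alpha\le1$. They also give
$$\mathbb E_t\,\xi=\frac\beta\alpha\big(Gz_t-G\tilde z-h_t\big)=\beta(\theta^*-\theta_t)+\frac\beta\alpha\,G(z_t-z^*).$$
By skew-symmetry and Lemma A.1(b),
$$\mathbb E_t\langle\xi,z_t-z^*\rangle=-\beta\langle\theta_t-\theta^*,z_t-z^*\rangle\le-\beta\Delta_t .$$
By Lemma A.1(d), the inequality $z_t\le3\bar z_t$ and (14),
$$\mathbb E_t\,\mathcal B(z_t\|z_{t+1})\le6(\beta/\alpha)^2D\nu_t=6\beta\kappa\nu_t .$$
Lemma A.1(c) with $u=z^*$ therefore gives
$$\mathbb E_t\Delta_{t+1}\le(1-\beta)\Delta_t+6\beta\kappa\nu_t.\tag{15}$$

Next we bound $q_{t+1}$. Write
$$h_{t+1}=(1-\beta)h_t+\beta\,G(z_t-\tilde z)+\beta\zeta,\qquad\zeta=(c_t-d_t)-\mathbb E_t(c_t-d_t).$$
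The two draws are independent, so (13) and (14) give
$$\mathbb E_t\|\zeta\|_2^2\le\mathbb E_t\|c_t\|_2^2+\mathbb E_t\|d_t\|_2^2\le6D^2\nu_t .$$
Apply Lemma B.2, using smoothness for $\beta\zeta$ and convexity for the other two terms. Since $\beta D\le\kappa$, we obtain
$$\mathbb E_t\,q_{t+1}\le(1-\beta)q_t+16\beta\,\mathcal H_t+6\beta\kappa\nu_t.\tag{16}$$

Add (15) to $600\kappa$ times (16). As $600\kappa\le1$,
$$\begin{aligned}\mathbb E_t\Phi_{t+1}&\le(1-\beta)\Phi_t+9600\beta\kappa\,\mathcal H_t+12\beta\kappa\nu_t\\&=(1-\beta)\Phi_t+300\beta\kappa\,q_t+9888\beta\kappa\,\mathcal H_t .\end{aligned}$$
The square root of $\mathcal H$ is a metric, so (12) gives $\mathcal H_t\le2\Delta_t+2\mathcal E$. Since $\kappa\le10^{-6}$, the last term above is at most $\beta(\Delta_t+\mathcal E)/50$. The claim follows from $300\kappa q_t+\Delta_t/50\le\Phi_t/2$. ∎

**Lemma B.4 (Aborts are rare).** *Algorithm 1 aborts with probability at most $1/4$.*

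**Proof.** Let $g_t=M(z_t+\tilde z)$, and define
$$b_0=0,\qquad b_{t+1}=(1-\beta/2)\,b_t+2\beta g_t .$$
By Lemma 3.1, $\langle u,g_t\rangle=4$ for every $u\in\mathcal Z$. By induction, $\langle u,b_t\rangle\le16$ for every $u\in\mathcal Z$. If $|h_t|\le b_t+\mathbf 1$, then
$$\Lambda_t=\langle\bar z_t,\mathbf 1+M\tilde z+|h_t|\rangle\le2+2+16+2<25 .$$
So an abort at step $t$ requires $|h_{t,i}|-b_{t,i}>1$ for some $i$.

Fix $i$, let $X_t=|h_{t,i}|-b_{t,i}$, and let $\lambda=1/(150\kappa)$. Work on $\mathcal A_{t+1}$. The number $\beta d_{t,i}$ is zero or has the sign of $h_{t,i}$, and $\beta|d_{t,i}|\le|h_{t,i}|$ by Lemma 3.2. Hence
$$|h_{t+1,i}|\le|h_{t,i}|-\beta|d_{t,i}|+\beta|c_{t,i}| .$$
Both $\lambda\beta|c_{t,i}|$ and $\lambda\beta|d_{t,i}|$ lie in $[0,1]$. On that interval, $e^s\le1+2s$ and $e^{-s}\le1-s/2$. By Lemma 3.2,
$$\mathbb E_t\,e^{\lambda\beta|c_{t,i}|}\le e^{2\lambda\beta g_{t,i}},\qquad\mathbb E_t\,e^{-\lambda\beta|d_{t,i}|}\le e^{-\lambda\beta|h_{t,i}|/2}.$$
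Independence of the draws and the recursion for $b_t$ now give $\mathbb E_t\,e^{\lambda X_{t+1}}\le e^{\lambda(1-\beta/2)X_t}$. By Jensen's inequality,
$$\mathbb E\big[\mathbb 1_{\mathcal A_{t+1}}e^{\lambda X_{t+1}}\big]\le\Big(\mathbb E\big[\mathbb 1_{\mathcal A_t}e^{\lambda X_t}\big]\Big)^{1-\beta/2}.$$
Since $X_0=0$, all these expectations are at most $1$.

By Markov's inequality and a union bound over $t$ and $i$, the abort probability is at most $TDe^{-\lambda}$. From (10) we have $L\ge1$, $\lambda\ge6000L$, and $TD\le3LD/\beta\le6000L^2e^L$. Hence $TDe^{-\lambda}\le1/4$. ∎

### Main Theorems

**Proof of Theorem 4.1.** We have $h_0=0$ and $\theta_0-\theta^*=G(\tilde z-z^*)/\alpha$. Lemmas A.1(d) and B.1 give
$$\Phi_0=\Delta_0\le64D^2\mathcal E/\alpha^2 .$$
Since $\Phi_t\ge0$ and $\mathcal A_{t+1}\subseteq\mathcal A_t$, Lemma B.3 gives
$$\mathbb E[\mathbb 1_{\mathcal A_{t+1}}\Phi_{t+1}]\le(1-\beta/2)\,\mathbb E[\mathbb 1_{\mathcal A_t}\Phi_t]+\beta\mathcal E/50 .$$
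Iterating and using (10),
$$\mathbb E[\mathbb 1_{\mathcal A_T}\Phi_T]\le e^{-L}\Phi_0+\mathcal E/25\le\mathcal E/8+\mathcal E/25 .$$
On $\mathcal A_T$, the error of the output is $\mathcal H(z(\theta_T),z^*)\le\Phi_T$ by (12). Otherwise the output is the old snapshot, whose error is $\mathcal E$. By Lemma B.4, the expected error is at most $(\frac18+\frac1{25}+\frac14)\mathcal E\le\mathcal E/2$. ∎

**Proof of Theorem 4.2.** Let $z_k^*$ solve (7) for $\phi_k$, and let $\mathcal E_k=\mathcal H(\hat z_k,z_k^*)$. Apply Theorem 4.1 $S$ times, conditionally on $\phi_k$. This gives $\mathbb E\,\mathcal E_k\le4\cdot2^{-S}$, so $\mathbb E\sqrt{\mathcal E_k}\le2\cdot2^{-S/2}$.

The parameters $\phi_{k+1}$ and $\phi_k+Gz_k^*/\alpha$ differ by $G(\hat z_k-z_k^*)/\alpha$. By Lemmas A.1(e) and B.1,
$$\|z(\phi_{k+1})-\hat z_k\|_1\le\|z(\phi_{k+1})-z_k^*\|_1+\|z_k^*-\hat z_k\|_1\le\Big(\frac{16D}\alpha+3\Big)\sqrt{\mathcal E_k}\le\frac{18D}\alpha\sqrt{\mathcal E_k}.$$
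By Lemma A.1(b), the identity $\langle G\hat z_k,\hat z_k\rangle=0$ and Lemma B.1,
$$\alpha\big(\Psi(\phi_{k+1})-\Psi(\phi_k)\big)\le\langle G\hat z_k,\,z(\phi_{k+1})-\hat z_k\rangle\le\frac{72D^2}\alpha\sqrt{\mathcal E_k}.\tag{17}$$
Finally, $Gz_{\rm out}=\alpha\phi_K/K$. Lemma A.1(a) and (12) give
$$\operatorname{gap}(z_{\rm out})=\frac\alpha K\max_{u\in\mathcal Z}\langle\phi_K,u\rangle\le\frac\alpha K\big(\Psi(\phi_K)+4\log(2D)\big).$$
Sum (17) over $k$, use $\Psi(\phi_0)=0$, and take expectations. ∎

**Proof of Theorem 4.3.** Run Algorithm 2 with
$$\alpha=\sqrt{\frac D{N+1}},\qquad K=\Big\lceil\frac{16\alpha\log(2D)}\epsilon\Big\rceil,\qquad S=\Big\lceil2\log_2\frac{576D^2}{\alpha\epsilon}\Big\rceil .$$
By Theorem 4.2, the expected gap is at most $\epsilon/2$. The gap is nonnegative, so it is at most $\epsilon$ with probability at least $1/2$. Compute it in time $O(N)$, and restart if it exceeds $\epsilon$. The expected number of runs is at most two.

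Preprocessing takes time $\widetilde O(N)$. By (10), $T=O(L^2N)$. By Lemma C.3 below, each epoch takes time $\widetilde O(N)$. Each outer update takes time $O(N)$. One run therefore takes time
$$\widetilde O(KSN)=\widetilde O(N+\alpha N/\epsilon)=\widetilde O\big(N+\sqrt{ND}/\epsilon\big).\qquad∎$$

## C Implementation

**Lemma C.1 (Maintaining a policy).** *Consider one decision tree, a parameter $\theta$, and nonnegative marks $\omega_i$ on the leaves. Let $x(\cdot)$ be the path products of $\pi_\theta$. After $\widetilde O(D)$ initialization, each of the following takes time $O(\log^2D)$:*

1. *changing one entry of $\theta$ or of $\omega$;*
2. *computing $x(v)$ for any node $v$;*
3. *computing $\sum_{i\text{ below }v}\omega_i\,x(i)$ for any node $v$.*

**Proof.** At each internal node, keep only the edge to a child with the largest number of leaves. Discard that edge too if $\tau$ changes along it. The remaining edges partition the nodes into downward paths, which we call *chains*.

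A path from the root crosses at most $\log_2D$ edges discarded by the first rule, since each at least halves the number of leaves. It crosses at most $\log_2(2D)$ edges discarded by the second rule, by Lemma 3.1. It therefore meets $O(\log D)$ chains.

For each node define
$$Z(v)=e^{U(v)/\tau(v)},\qquad F(v)=\sum_{i\text{ below }v}\omega_i\frac{x(i)}{x(v)},\qquad Y(v)=Z(v)F(v).$$
Suppose that $v$ and its child $v'$ lie on the same chain. Then $v''$ is the top of another chain. If $v$ is a choice node, all three nodes have the same temperature, and (5) and (6) give
$$Z(v)=\pi^0(v'|v)Z(v')+\pi^0(v''|v)Z(v''),\qquad Y(v)=\pi^0(v'|v)Y(v')+\pi^0(v''|v)Y(v'').$$
In this case put $r_v=\pi^0(v'|v)$. If $v$ is an observation node, put $r_v=e^{U(v'')/\tau(v)}$. Then $F(v)=F(v')+F(v'')$, so
$$Z(v)=r_vZ(v'),\qquad Y(v)=r_vY(v')+r_vF(v'')Z(v').$$
In both cases, $(1,Z(v),Y(v))$ is obtained from $(1,Z(v'),Y(v'))$ by a $3\times3$ matrix. This matrix depends only on fixed data and on the values at $v''$. In both cases also
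$$\frac{x(v')}{x(v)}=r_v\frac{Z(v')}{Z(v)}.\tag{18}$$

For each chain, store these matrices and the numbers $r_v$ in a balanced binary tree of partial products. Store $Z$ and $Y$ explicitly at the top of the chain. The bottom node of a chain is either a leaf or has two children that are tops of chains, so its values take constant time to compute. The values at any other node follow from one interval product, in time $O(\log D)$. The whole structure is initialized from the leaves upward.

A change at a leaf affects only the chains on the path from that leaf to the root. In each of them it changes either one matrix and its $r_v$, or the values at the bottom node. Updating these chains in upward order takes time $O(\log^2D)$.

To compute $x(v)$, split the path from the root to $v$ at the chain boundaries. Within a chain, (18) telescopes to an interval product of the $r$'s times a ratio of two values of $Z$. An edge between chains contributes $1$ at an observation node and the probability (6) at a choice node. The total time is $O(\log^2D)$. The third query equals $x(v)Y(v)/Z(v)$. ∎

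**Lemma C.2 (Sampling a leaf).** *Fix a rooted tree with $n$ nodes and at most two children per node. After $O(n\log n)$ preprocessing, the following holds for any nonnegative leaf masses with positive total. Given an oracle for the total mass below any node, one can sample a leaf in proportion to its mass with $O(\log n)$ oracle calls and $O(\log^2n)$ other operations.*

**Proof.** A tree of maximum degree three with at least two nodes has an edge whose removal leaves at most three quarters of the nodes on either side. Removing such edges recursively gives a hierarchy of connected pieces. It has depth $O(\log n)$, ends in single nodes, and can be built in time $O(n\log n)$.

A piece at depth $j$ of the hierarchy has one top node and at most $j$ removed edges leaving it downward. The mass of the original leaves in the piece is the mass below its top node, minus the masses below the lower ends of those edges.

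Descend the hierarchy, choosing each of the two subpieces in proportion to its mass. Each level needs one new oracle value, at the lower end of the newly removed edge, and $O(\log n)$ other operations. The probabilities telescope, so the descent ends at each leaf with the required probability. ∎

**Lemma C.3 (Cost of an epoch).** *Algorithm 1 can be implemented in time $\widetilde O(N)+O(T\log^3N)$.*

**Proof.** The matrices $G$ and $M$ have $O(N)$ nonzero entries. So $\tilde z$, $G\tilde z$ and $M\tilde z$ take time $O(N)$ to compute.

For each player, initialize three copies of the structure in Lemma C.1, with parameters $\theta_0$, $\tilde\theta$ and $0$. The first copy follows $\theta_t$. All three carry the marks $\omega_i=w_i(a_i+|h_{t,i}|)$. Averaging their answers gives, in time $O(\log^2D)$, any entry of $\bar z_t$ or the sum of $\bar z_{t,i}m_i$ below any node. The sums at the two roots give $\Lambda_t$.

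To draw $c_t$, apply Lemma C.2 to the game tree. The oracle is (1), evaluated at the realization plans represented by $\bar z_t$. Evaluating (8) then takes a constant number of queries.

To draw $d_t$, choose a player in proportion to the sum at her root, and apply Lemma C.2 to her decision tree.

Each draw takes time $O(\log^3N)$. The update changes at most three entries of $h_t$, and hence at most three parameters and three marks. It takes time $O(\log^2D)$. ∎
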